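# Social Learning with Payoff Externality: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bandyopadhyay (2013) studies Bayesian agents who want to repeat their predecessor's action in one of two equally likely states and to reverse it in the other. Private beliefs have conditional distributions $p^2$ and $2p-p^2$. His main result is that learning fails when agents see one past action, although it succeeds when they see two or more, or when the externality is removed. If agent $n$ is restricted to one action independently with probability $\varepsilon_n\to\varepsilon^*$, learning occurs exactly when $\varepsilon^*=0$. I give a short proof of these statements. Failure follows from a parity observation: two consecutive actions cannot both be reliable indicators of the state. The argument extends the criterion for learning to all signal structures with unbounded beliefs and no fully revealing signals. It also refutes a further claim of that paper. When $\varepsilon^*>0$, agents who see a fixed finite number of actions do not learn, even if they know how many actions each predecessor saw.

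KEYWORDS: Social Learning, Information Aggregation, Externality.

JEL Classification: C72, D83.

## 1 Introduction

Models of social learning ask whether people who move in turn, each with some private information, eventually make correct decisions. When everyone wants to match an unknown state and private beliefs are unbounded, seeing the last action is enough. Bandyopadhyay (2013) found that a payoff externality can overturn this conclusion. This paper gives a simpler proof of his result.

Consider his example of firms choosing between two locations. In the good state a firm gains from settling where the previous firm did. In the bad state it gains from settling elsewhere. A firm's opinion is therefore expressed by whether it follows its predecessor, and it takes two locations to read that opinion.

Suppose that each firm sees only the last location, and that late firms are nevertheless almost always right. Then each late location must nearly reveal the state. But two binary variables that each reveal a binary state either agree in both states or disagree in both. So a late firm either almost always follows or almost always moves away, whatever the state. Such a firm is wrong about half the time, a contradiction.

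This is the idea behind the negative results. The positive results come from the familiar fact that an agent who can read her predecessor's opinion can improve on it. Each idea takes a lemma of a few lines. The original proof instead derives, for each network, a recursion for beliefs by conditioning on earlier actions, and studies the resulting rational functions. Here one pair of lemmas decides every case, and the beliefs need not be computed. A separate two-period calculation is used only to evaluate the limiting success probability, $3/4$, when everyone sees one action.

By the main theorem I mean Propositions 4.1, 4.2 and 4.5 and Corollaries 4.1 and 4.2 of Bandyopadhyay (2013). They are collected in Theorem 4.1 below. I do not revisit his side results on bounded beliefs, speed and numerical bounds (Propositions 4.3, 4.4 and 4.6). His Proposition 4.7 and Corollary 4.3 say that the better-informed agents learn when observation types are known. Section 4.3 shows that this is false for finite observation windows and true when those agents see the whole history.

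Section 2 reviews earlier work, Section 3 sets out the model, Section 4 states the results, and Section 5 concludes. Appendix A contains the complete proof of the main theorem. Appendix B proves the additional results.

## 2 Related Literature

Sequential Bayesian learning goes back to Banerjee (1992) and Bikhchandani et al. (1992). Smith and Sørensen (2000) identified the role of unbounded beliefs. The closest work is Bandyopadhyay (2013), to whom the model and the main theorem are due, and whose proof of the negative results is the only earlier one I know. He takes the belief distributions from Smith and Sørensen (2008), and he already remarks that two actions disclose the predecessor's motive.

The positive half of my proof is the improvement principle of Acemoglu et al. (2011), which is related to the imitation argument of Banerjee and Fudenberg (2004). Learning without the externality is a special case of the results of Acemoglu et al., and Lobel et al. (2009) study its rate. The two inequalities in Lemma 4.1 are those that Cover and Hart (1967) used for nearest-neighbor classification. The overlap bound in Appendix B is standard in hypothesis testing, and Zhao (2026) uses a similar step for garbled histories. All of these tools are proved below in the form needed.

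Other obstacles to learning have been studied. Arieli (2017) allows payoff externalities when the history is observed. Danenberg and Wolitzky (2026) find confounding when agents observe outcomes in place of actions. What I add is the parity argument of Lemma 4.2 and its consequences, which I have not seen elsewhere.

## 3 The Model

The state $\theta\in\{0,1\}$ takes each value with probability $1/2$. Agents $n=1,2,\dots$ choose actions $a_n\in\{0,1\}$ in turn.

### 3.1 Payoffs and Externality

Agent $n$ earns $1$ if her *guess* $x_n$ equals $\theta$, and $0$ otherwise. The guess depends on the payoff structure.

- **No externality (NES):** $x_n=a_n$.
- **Strong externality with symmetric payoffs (SES):** $x_n=1$ if $a_n=a_{n-1}$, and $x_n=0$ otherwise.

These are the payoffs of the original paper. Its formal model sets $a_0=1$, while its opening example starts from a random action. I allow both: $a_0$ is a constant or an independent coin toss seen by agent 1.

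### 3.2 Signals and Networks

Signals are independent and identically distributed given $\theta$. Except in Section 4.4, the private belief $p_n=\Pr(\theta=1\mid s_n)$ has conditional distribution functions

$$G_0(p)=1-(1-p)^2,\qquad G_1(p)=p^2. \tag{1}$$

Thus, in either state, the probability that the private belief assigns to the true state has distribution function $t^2$.

An agent of *type* $N_k$, where $1\le k\le\infty$, sees the last $k$ actions, or all of them if there are fewer. In network $N_k$ everyone has this type.

In a *mixed network*, agent $n$ has type $N_1$ with probability $\varepsilon_n$ and type $N_k$ otherwise, for a fixed $2\le k\le\infty$. Types are independent of one another and of the state, the signals and $a_0$. Except in Section 4.3, an agent knows only her own type. The pure networks are the cases $\varepsilon_n\equiv1$ and $\varepsilon_n\equiv0$.

### 3.3 Equilibrium and Learning

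Every agent sees $a_{n-1}$, so she can make either guess. Her payoff does not depend on later actions. A pure-strategy equilibrium is therefore a profile in which each agent guesses a most likely state given her information, and one exists by induction. All results hold in every such equilibrium.

Write $e_n=\Pr(x_n\ne\theta)$ for the *error* of agent $n$. There is *social learning* if $e_n\to0$. Since $1-e_n$ is the probability that she acts as she would if she knew $\theta$, this is the original definition.

## 4 Strong Externality with Symmetric Payoffs (SES)

### 4.1 Two Lemmas

The first lemma measures what a private signal adds. It holds under either payoff structure.

**Lemma 4.1.** *Assume (1), and fix an agent and her type. Let $q$ be the probability of $\theta=1$ given the actions she sees. Given those actions, she errs with probability $q(1-q)$. If $d$ is the least error of a guess based on those actions alone, then her error lies between $d/2$ and $d(1-d)$. In particular, it is at most $1/4$.*

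*Proof.* In Appendix A. ∎

The second lemma is the parity observation. Let $d_n$ be the least error of a guess of $\theta$ based on $a_n$ alone.

**Lemma 4.2.** *Under SES and (1), in any mixed network, $d_{n-1}+d_n\ge1/4$ for every $n\ge1$.*

*Proof.* In Appendix A. ∎

### 4.2 Benchmark and SES: The Main Theorem

**Theorem 4.1** (Bandyopadhyay, 2013). *Assume (1).*

*(a) Under NES and $N_1$ there is social learning.*

*(b) Under SES and $N_k$, $2\le k\le\infty$, there is social learning.*

*(c) Under SES, in a mixed network with $\varepsilon_n\to\varepsilon^*$, there is social learning if and only if $\varepsilon^*=0$.*

*(d) Under SES and $N_1$ there is no social learning, and the probability of a correct decision converges to $3/4$.*

*Proof.* In Appendix A. ∎

Parts (a) and (d) are Proposition 4.1 of the original paper. Part (b) is its Proposition 4.2 and Corollary 4.1, and part (c) is its Proposition 4.5 and Corollary 4.2.

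The original proof uses $\Pr(a_n=1)=1/2$. This holds for a fair random start but not for $a_0=1$, where $\Pr(a_2=1)=27/32$ under SES and $N_1$. The proof here covers both starts.

### 4.3 Who Learns in a Stochastic Network?

One might hope that the errors in part (c) fall only on the agents of type $N_1$. This is not so when $k$ is finite.

**Proposition 4.1.** *Assume SES, (1) and a mixed network.*

*(a) Let $k<\infty$ and $n>k$. Whether or not agents know their predecessors' types, agent $n$, conditional on her type, errs with probability at least*
$$2^{-k-4}\,\varepsilon_{n-k}\cdots\varepsilon_{n-1}.$$

*(b) Let $k=\infty$ and $\varepsilon_n\equiv\varepsilon\in(0,1)$, and let agents know their predecessors' types. Then the error of agent $n$ conditional on type $N_\infty$ tends to zero, and her error conditional on type $N_1$ does not.*

*Proof.* In Appendix B. ∎

A run of $N_1$ agents forces all earlier information through a single action, and Lemma 4.2 limits what that action can carry. For constant $\varepsilon\in(0,1)$, part (a) contradicts Proposition 4.7 of Bandyopadhyay (2013), and Corollary 4.3 for every finite $k$. The proof given there assumes that an $N_2$ agent who follows an $N_1$ agent inherits the belief accumulated by earlier $N_2$ agents.

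### 4.4 General Signals

Bandyopadhyay (2013) leaves other belief distributions for future work. Let the signal laws $F_0\ne F_1$ be mutually absolutely continuous. Their overlap $\kappa=\int\min(dF_0,dF_1)$ then lies in $(0,1)$. Under (1), $\kappa=1/2$. Beliefs are *unbounded* if $0$ and $1$ both lie in the support of $p_n$.

**Proposition 4.2.** *For any such $F_0,F_1$:*

*(a) Under SES, in a mixed network,*
$$e_n+e_{n+1}\ge\tfrac12\kappa(1-\kappa)\min(\varepsilon_n,\varepsilon_{n+1}).$$
*Hence learning fails under $N_1$ and whenever $\varepsilon_n\to\varepsilon^*>0$.*

*(b) If beliefs are unbounded, there is social learning under NES and $N_1$, and under SES in every mixed network with $\varepsilon_n\to0$.*

*Proof.* In Appendix B. ∎

## 5 Conclusion

With unbounded beliefs, agents in this model learn when they can read the previous guess with probability tending to one. Under the externality, a single action cannot take the place of that guess, because two consecutive actions that reveal the state would make the guess between them uninformative. This reason does not depend on the shape of the signals. I have evaluated the limiting error of a society that fails to learn only under (1) and $N_1$. Finding it for other signals and for mixed networks, where it exists, is a natural next step.

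## Appendix A

**Proof of Lemma 4.1.** By Bayes' rule the agent guesses $1$ if $p_n>1-q$ and $0$ if $p_n<1-q$. Ties have probability zero. Her conditional error is

$$q\,G_1(1-q)+(1-q)\bigl[1-G_0(1-q)\bigr]=q(1-q)^2+(1-q)q^2=q(1-q).$$

Put $z=\min(q,1-q)$. Then $d=\mathbb E z$, and her error is $\mathbb E[z(1-z)]$. This is at least $d/2$ because $z\le1/2$, and at most $d(1-d)$ by Jensen's inequality. ∎

**Proof of Lemma 4.2.** Constant guesses have error $1/2$, so one of $a_n$ and $1-a_n$ is a best guess based on $a_n$. Hence there is a constant $c_n$ such that $a_n\equiv\theta+c_n \pmod 2$ with probability $1-d_n$. Outside an event of probability at most $d_{n-1}+d_n$,

$$x_n\equiv1+a_{n-1}+a_n\equiv1+c_{n-1}+c_n\pmod 2.$$

The right side is a constant, so it differs from $\theta$ with probability $1/2$. Therefore

$$e_n\ge\tfrac12-d_{n-1}-d_n. \tag{2}$$

Finally, $e_n\le1/4$ by Lemma 4.1. ∎

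**Proof of Theorem 4.1.**

*Learning.* Let $n\ge2$. Under NES, or under SES with type $N_k$ and $k\ge2$, agent $n$ can compute $x_{n-1}$ from the actions she sees. So Lemma 4.1 applies to her with $d\le e_{n-1}$. Since $t(1-t)$ increases on $[0,1/2]$,

$$e_n\le e_{n-1}(1-e_{n-1})+\varepsilon_n/4,$$

where the last term is absent in (a) and (b). If $\varepsilon_n\to0$, then $L=\limsup e_n$ satisfies $L\le L(1-L)$, so $L=0$. This proves (a), (b) and sufficiency in (c).

*Failure.* By Lemma 4.1, agent $n$ errs with probability at least $d_{n-1}/2$ when her type is $N_1$. By Lemma 4.2,

$$e_n+e_{n+1}\ge\frac{\varepsilon_nd_{n-1}+\varepsilon_{n+1}d_n}{2}\ge\frac{\min(\varepsilon_n,\varepsilon_{n+1})}{8}. \tag{3}$$

This proves necessity in (c) and the failure of learning in (d).

*The limit in (d).* Suppose $a_n$ is independent of $\theta$, as $a_0$ is, and put $\alpha_n=\Pr(a_n=0)$. Agent $n+1$ then follows her signal and errs with probability $1/4$, independently of $(\theta,a_n)$. Her action equals her guess if $a_n=1$ and is its opposite if $a_n=0$. So in each state $a_{n+1}\ne\theta$ with probability $z=1/4+\alpha_n/2$. Lemma 4.1 gives $e_{n+2}=z(1-z)$.

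Now $a_{n+2}=0$ exactly when $x_{n+2}\ne a_{n+1}$. This happens when the private belief of agent $n+2$ gives the state $a_{n+1}$ probability less than $z$. In each state, therefore, $a_{n+2}=0$ with probability

$$\alpha_{n+2}=(1-z)z^2+z\bigl[1-(1-z)^2\bigr]=3z^2-2z^3.$$

So $a_{n+2}$ is again independent of $\theta$. The cubic fixes $1/2$, and its slope $6z(1-z)$ lies in $[0,3/2]$. Thus $|\alpha_{n+2}-\frac12|\le\frac34|\alpha_n-\frac12|$. Along even $n$ we get $\alpha_n\to1/2$ and $z\to1/2$. Hence odd agents have error $1/4$, and the error of even agents tends to $1/4$. ∎

## Appendix B

Both proofs use the following bound. For any guess $y=f(a_m,s_{m+1},\dots,s_{m+j})$,

$$\Pr(y\ne\theta)\ge\kappa^jd_m. \tag{4}$$

To see this, let $\mu=\min(F_0,F_1)$. In each state the $j$ signals are independent of $a_m$, and their law is at least the product measure $\mu^j$, which has mass $\kappa^j$. Hence

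$$\Pr(y\ne\theta)\ge\int\Pr\bigl(f(a_m,s)\ne\theta\bigr)\,d\mu^j(s)\ge\kappa^jd_m.$$

**Proof of Proposition 4.1.**

(a) First let types be private. By Lemma 4.2 there is an $m\in\{n-k-1,n-k\}$ with $d_m\ge1/8$. Fix the type of agent $n$, and let $E$ be the event that agents $m+1,\dots,n-1$ all have type $N_1$. This event has probability at least $\varepsilon_{n-k}\cdots\varepsilon_{n-1}$ and is independent of $\theta$, $a_m$ and the signals.

Agent $n$ sees no action earlier than $a_m$. So on $E$ her guess is a function of $a_m$ and $s_{m+1},\dots,s_n$. Apply (4) with $\kappa=1/2$ and $j=n-m\le k+1$. Her error given $E$ is at least $2^{-k-1}/8$, which gives the bound.

If predecessors' types are known, condition on all the types. Play is then an equilibrium of a mixed network in which each $\varepsilon_i$ is $0$ or $1$. Apply the bound just proved, and average over the independent types of the other agents.

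(b) Condition on the types again. The $j$-th agent of type $N_\infty$ can compute the guess of the $(j-1)$-th. By Lemma 4.1 and induction, her error is at most $1/(j+3)$, since $t=1/(j+2)$ gives $t(1-t)\le1/(j+3)$. The number of $N_\infty$ agents before $n$ tends to infinity almost surely. The first claim follows by bounded convergence.

Given the types, $d_n$ depends only on those of agents $1,\dots,n$. So agent $n+1$, conditional on having type $N_1$, errs with probability at least $\mathbb E[d_n]/2$. By Lemma 4.2, these conditional errors sum to at least $1/8$ for any two consecutive agents. ∎

**Proof of Proposition 4.2.**

(a) The derivation of (2) does not use (1). An agent can attain error $\kappa/2$ from her signal alone, so (2) gives $d_{n-1}+d_n\ge(1-\kappa)/2$. By (4), $e_n\ge\varepsilon_n\kappa d_{n-1}$. Add the bounds for $n$ and $n+1$, as in (3).

(b) Write $\Pr_\theta$ for probability in state $\theta$, and define

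$$h(e)=\frac e4\min\Bigl\{\Pr\nolimits_0\bigl(p_n\le\tfrac e4\bigr),\ \Pr\nolimits_1\bigl(p_n\ge1-\tfrac e4\bigr)\Bigr\}.$$

This function is nondecreasing. It is positive for $e>0$ because beliefs are unbounded.

Consider an agent $n$ who can compute $x_{n-1}$. Put $e=e_{n-1}\le1/2$ and $t=e/4$. Suppose $\Pr(x_{n-1}=1,\theta=0)\ge e/2$; otherwise exchange the roles of the states. Let her guess $0$ if $p_n\le t$, and repeat $x_{n-1}$ otherwise. Bayes' rule gives

$$\Pr\nolimits_1(p_n\le t)\le\frac t{1-t}\Pr\nolimits_0(p_n\le t)\le2t\Pr\nolimits_0(p_n\le t).$$

Compared with always repeating $x_{n-1}$, this rule lowers her error by at least

$$\tfrac e2\Pr\nolimits_0(p_n\le t)-\tfrac12\Pr\nolimits_1(p_n\le t)\ge t\Pr\nolimits_0(p_n\le t)\ge h(e).$$

Her equilibrium guess does no worse. Hence $e_n\le e_{n-1}-h(e_{n-1})+\varepsilon_n$, with the last term absent under NES.

Fix $\eta>0$. For large $n$ we have $\varepsilon_n\le\min\{\eta,h(\eta)/2\}$. From then on the error falls by at least $h(\eta)/2$ whenever $e_{n-1}\ge\eta$, and $e_n<2\eta$ whenever $e_{n-1}<\eta$. So it eventually stays below $2\eta$. ∎
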